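# Learning to Control Linear Systems can Raise the Optimal Cost to the Power 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of controlling a completely unknown linear system, measured against a controller that knows the model. Our benchmark is agnostic control: the continuous-time Linear Quadratic Regulator (LQR) over a fixed horizon, with one trajectory and no prior information. For scalar systems with one unknown coefficient, earlier work shows that learning increases the cost by a constant factor. We show that in every dimension $n\ge4$ the worst-case increase is a power law, and we find its exponent. There are two single-input systems with optimal cost at most $J$, differing in the sign of one entry, such that every learner pays $J^{3/2}$, up to logarithms, on one of them. Conversely, a single policy pays at most $J^{3/2+o(1)}$ on every system whose optimal cost is at most $J$ and whose coefficients are polynomial in $J$. The policy is given no bound on any parameter, and the system need not be stabilizable.

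## 1 Introduction

Consider the continuous-time linear system
$$
S:\qquad dx=(Ax+Bu)\,dt+dW,\qquad x(0)=0, \tag{1}
$$
with observed state $x\in\mathbb R^n$, input $u\in\mathbb R^p$, and standard Brownian motion $W$. We identify the system with the matrix $S=[A\ \ B]$. If $S$ is unknown, the controller must learn while it acts. Most guarantees for this task concern long horizons, over which the cost of learning is amortized. We consider a fixed horizon, on which that cost may dominate.

**Cost of agnostic control.** The realized cost, the expected cost of a policy $\pi$, and the optimal cost are
$$
\mathsf C=\int_0^1\big(|x|^2+|u|^2\big)dt,\qquad J(S,\pi)=\mathbb E_{S,\pi}\mathsf C,\qquad J^*(S)=\inf_\pi J(S,\pi). \tag{2}
$$
The goal is one policy whose cost is comparable to $J^*(S)$ for all $S$. For $n=p=1$ and $B=1$, Carruth et al. (2022) constructed a policy with
$$
J(S,\pi)\le C\,J^*(S)\qquad\text{for every }A\in\mathbb R. \tag{3}
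$$

Vector systems can be underactuated, and Tsiamis et al. (2022) showed that underactuation can make additive regret exponentially large in the dimension. Their result does not decide whether (3) extends, because the optimal cost of their regret examples is also exponentially large. Two questions remain. *Can learning to control a system be much more expensive than controlling it? If so, what is the largest possible gap?* We answer both.

**Power-Law Lower Bounds.** We construct two four-dimensional systems with optimal cost at most $J$ such that every policy pays at least $J^{3/2}/\operatorname{polylog}J$ on one of them. The input matrix is known and the noise is isotropic. A variant with $\|A\|_2=O(n)$ makes the ratio $J(S,\pi)/J^*(S)$ exponential in $n$.

**Matching Upper Bounds.** We give a policy that knows neither $A$ nor $B$ and attains the exponent $3/2$ in every dimension. Additional states give a learner more opportunities to choose a wrong model, but we show that these mistakes do not compound in the exponent.

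### 1.1 Related Work

**Agnostic Control.** The closest work is that of Carruth et al. (2022). Carruth (2023) obtains a constant factor for scalar systems with known $A$, unknown $B$ and nonzero initial state. Carruth et al. (2023) study nearly optimal scalar policies, and Gurevich et al. (2022) treat an unknown additive drift. Ho (2026) solves a scalar minimax problem with adversarial noise. We know of no published characterization of the cost of learning in terms of $J^*$ for vector systems.

**Online LQR.** Additive regret of order $\sqrt T$ is attainable and optimal (Abbasi-Yadkori and Szepesvári, 2011; Simchowitz and Foster, 2020). The constants depend on infinite-horizon quantities, such as the algebraic Riccati solution. These can be infinite while $J^*$ is moderate.

**Hardness of Learning to Control.** Chen and Hazan (2021) prove an exponential start-up cost, and Zeng et al. (2023) show that stabilization can be hard even when identification is easy. Our lower bound combines two devices of Tsiamis et al. (2022). The first hides the sign of a coupling on which the correct feedback depends. The second routes a small unknown coefficient into a very sensitive subsystem. We let the learner discover the sign, but only after acting on it has become expensive.

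**Tools for the Upper Bound.** Optimism and determinant counting come from Abbasi-Yadkori and Szepesvári (2011). Keeping a model until the data reject it is close to the method of Ho et al. (2021). We parameterize controllers by their disturbance responses, as in Anderson et al. (2019). The main new step is Lemma 5, which bounds the cost of recovering from a wrong model.

### 1.2 Notation

We write $X'$ for the transpose, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|f\|_I$ for the $L^2$ norm on an interval $I$. We set $z=(x,u)$. The delay operator is $(\mathsf T_\tau f)(t)=f(t-\tau)$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $n,p$ and may change between lines.

## 2 Problem Statement

A policy chooses $u(t)$ as a progressively measurable function of the observed states and an independent random seed. For every $S$, the closed loop must have a solution that is unique in law and has almost surely finite cost.

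The normalizations in (1) and (2) are harmless. Any fixed horizon, positive definite penalties and known nonsingular noise covariance reduce to them, up to constant factors in the costs.

Let $x'P_Lx$ be the least cost over $[0,L]$ of the noiseless system started at $x$. The matrix $P_L$ is nondecreasing in $L$, and classical LQR theory gives
$$
J^*(S)=\int_0^1\operatorname{tr}P_L\,dL. \tag{4}
$$

**Definition 1 (Minimax cost).** Let $\mathscr C_{n,p}(J)$ be the class of systems with $J^*(S)\le J$ and $|S|\le J$. Its minimax cost is
$$
\mathcal V_{n,p}(J)=\inf_\pi\sup_{S\in\mathscr C_{n,p}(J)}J(S,\pi).
$$

Our conclusions are the same if the norm constraint is $|S|\le J^k$ for any fixed $k\ge1$.

**Problem 1.** *For fixed dimensions, how fast does $\mathcal V_{n,p}(J)$ grow? Can a policy attain this rate without knowing $J$?*

## 3 Classes with Bounded Optimal Cost

On a finite horizon, the optimal controller may leave an unstable mode alone. For the scalar system $dx=(ax+bu)dt+dW$ with large $a$ and small $b$, stabilization costs about $a/b^2$, while doing nothing costs at most $e^{2a}$. Thus a system with optimal cost $J$ may have modes that grow freely at rates up to about $\frac12\log J$. The following definitions make this precise.

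An *$S$-trajectory from $(t,x_0)$* is a function $z=(x,u)$ on $[t,\infty)$ with $\dot x=Sz$ and $x(t)=x_0$. A *response* of $S$ is a matrix function $\Phi$ whose $j$th column is an $S$-trajectory from $(0,e_j)$. For $\rho>0$, define
$$
\omega_\rho(s)=e^{-\rho\max\{s-1,0\}},\qquad \|f\|_\rho^2=\int\omega_\rho(s)^2|f(s)|^2ds,
$$
where the integral is over the domain of $f$. This norm counts the cost until time $1$ and discounts it afterwards.

**Definition 2 (Order and rate).** A vector or matrix function $f$ has *order at most $m$* if $q(d/dt)f=0$ for a nonzero real polynomial $q$ of degree at most $m$. Its *exponents* are the roots of the minimal such polynomial. It has *rate at most $\rho$* if their real parts are at most $\rho$.

A function of finite order with $\|f\|_\rho<\infty$ has rate at most $\rho$.

**Proposition 1 (Slowly growing responses).** *There is a constant $C$ such that, whenever $\rho\ge2$ and $e^\rho\ge\rho^C\sqrt{J^*(S)}$, the system $S$ has a response $\Phi$ of order at most $2n$ with $\|\Phi\|_\rho\le e^\rho$.*

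The proof is in Appendix B. The proposition allows arbitrarily unstable $A$, since modes that grow much faster than $\frac12\log J^*$ are already suppressed by the optimal controller.

## 4 Difficulty of Agnostic Control

We first show that the freely growing modes make learning polynomially more expensive than control.

**Theorem 1 (Power-Law Lower Bounds).** *Let $n\ge4$ and $p\ge1$. For all sufficiently large $J$ there are systems $S_+,S_-\in\mathscr C_{n,p}(J)$, differing only in the sign of one entry of $A$, such that every policy satisfies*
$$
\max_{\sigma\in\{+,-\}}J(S_\sigma,\pi)\ge\frac{J^{3/2}}{(\log J)^{14}}.
$$

For $\sigma=\pm1$ and $a\approx\frac12\log J$, the systems are
$$
S_\sigma:\qquad
A=\begin{bmatrix}0&0&0&e^{a}\\ e^{-a}&a&0&0\\ 0&0&a&0\\ 0&e^{-a/2}&\sigma e^{-a/2}&0\end{bmatrix},\qquad
B=\begin{bmatrix}1\\0\\0\\0\end{bmatrix}. \tag{5}
$$
The state $x_3$ grows freely, while $x_2$ can be steered at a high price. The combination $\zeta=x_2+\sigma x_3$ leaks weakly into the sensitive state $x_4$. A controller that knows $\sigma$ keeps $\zeta$ small from the start and pays about $e^{2a}$.

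A learner cannot detect the sign before time $1/2$, and it cannot keep both $x_2+x_3$ and $x_2-x_3$ small. With probability about one half, it therefore reaches time $1/2$ with $|\zeta|$ of order at least $e^{a/2}$. Removing this error costs about $e^{3a}$. Allowing it to grow and drive $x_4$ also costs about $e^{3a}$. Appendix C gives the proof.

**Remark 1 (Controllable examples).** Adding $\nu x_2$ to the drift of $x_3$, with $0<\nu<a$, makes both systems controllable. Until the cost reaches $e^{3a}$, this changes the law of the data by at most $\nu^2e^{3a}/2$ in KL divergence. Our proof shows that the cost is large with constant probability, and $J^*$ is continuous in $A$. The lower bound therefore survives for small enough $\nu$.

The large entry of (5) can be replaced by a chain of moderate gains. This gives an exponential lower bound that holds after dividing by the optimal cost.

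**Theorem 2 (Exponential Multiplicative Regret).** *There is an absolute constant $C$ such that, for all large $n$, there are two single-input systems with $B=e_1$ and $\|A\|_2\le Cn$ for which every policy satisfies $\max_\sigma J(S_\sigma,\pi)/J^*(S_\sigma)\ge2^n$.*

### 4.1 Cost Upper Bounds

No larger system can force a higher exponent than (5).

**Theorem 3 (Power-Law Upper Bounds).** *For every $n,p$ there is a policy $\pi$ such that, for every $\epsilon>0$ and every $S\in\mathbb R^{n\times(n+p)}$,*
$$
J(S,\pi)\le C_{n,p,\epsilon}\Big(1+J^*(S)^{3/2+\epsilon}+|S|^\epsilon\Big).
$$

Theorems 1 and 3 resolve Problem 1 for all $n\ge4$ and $p\ge1$:
$$
\mathcal V_{n,p}(J)=J^{3/2+o(1)}.
$$
The lower bound holds for a learner that is missing one bit. The upper bound holds for a learner that knows only the dimensions.

### 4.2 Sketch of Upper Bound Proof

The policy selects a model that fits the data and has a cheap, slowly growing plan. It follows that model until the data reject it.

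We bound the true cost-to-go after a rejection in two ways. First, errors can be undone at a price that grows no faster than the plans do. This gives about $J^{1+t}$ at time $t$. Second, the prediction error of a model that has survived for a while can be extrapolated. Correcting its plan over the remaining horizon then costs about $J^{2-t}$. The two estimates meet at $t=1/2$.

A determinant argument limits the number of rejections, so that all other losses together amount to $J^{o(1)}$. Appendix D contains the algorithm and the proof.

## 5 Conclusion

In dimension four and higher, not knowing the model can raise the optimal finite-horizon cost to the power $3/2$, and this exponent is sharp. The loss comes from modes that the optimal controller allows to grow. A learner may have to commit to a combination of these modes before it can tell which combination is harmless.

Our policy solves a nonconvex search problem, and we make no claim of computational efficiency. We also leave open the exponents for $n=2,3$, and whether the term $|S|^\epsilon$ in Theorem 3 can be removed.

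## A Preliminaries

### A.1 Properties of Optimal Trajectories

We use two classical facts (Anderson and Moore, 1990).

**(LQ1)** On a finite interval, the trajectories minimizing $\int|z|^2$ plus a positive semidefinite terminal cost come from a constant-coefficient Hamiltonian system of dimension $2n$. They therefore have order at most $2n$, with a common annihilating polynomial.

**(LQ2)** If $\int_0^\infty e^{-2\rho s}|z|^2ds$ can be made finite from every initial state, it is minimized by a constant state feedback. The minimizers have order at most $n$.

### A.2 Functions of Finite Order

Constants in this subsection depend only on the order $m$. A function of finite order extends analytically to $\mathbb R$. If its exponents, listed with multiplicity, are $\mu_j$, then for every $\tau$,
$$
\prod_j(1-e^{\mu_j\tau}\mathsf T_\tau)f=0. \tag{6}
$$
The next lemma is a standard estimate in the tradition of Turán (1984). A similar averaging proof is used by Chen and Price (2019).

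**Lemma 1 (Extrapolation).** *Let $f$ have order at most $m$ and rate at most $\rho\in\mathbb R$, and put $g(t)=e^{-\rho t}f(t)$. For $0<w\le t$,*
$$
\sqrt t\,|g(t)|+\|g\|_{[0,t]}\le C(t/w)^C\|g\|_{[0,w]}.
$$

*Proof.* The function $g$ has rate at most zero, so (6) gives $|g(t)|^2\le4^m\sum_{j=1}^m|g(t-j\tau)|^2$. Averaging over $\tau\in(0,t/m)$ yields $t|g(t)|^2\le CF(t)$, where $F(t)=\|g\|_{[0,t]}^2$. This is the inequality $t\,dF/dt\le CF$, which we integrate from $w$ to $t$. ∎

In particular, if $\rho\ge2$, $s\le1$ and $f$ has rate at most $\rho-1$, then
$$
\int_s^\infty\omega_\rho|f|+\|\omega_\rho f\|_{[s,\infty)}\le\rho^Ce^{\rho(1-s)}\|f\|_{[s,s+1/\rho]}. \tag{7}
$$
Indeed, put $g(t)=e^{-(\rho-1)(t-s)}f(t)$. Then $\omega_\rho(t)|f(t)|\le e^{\rho(1-s)}e^{-(t-s)}|g(t)|$, and Lemma 1 with $w=1/\rho$ bounds $g$ polynomially.

**Lemma 2 (Splitting).** *Let $f$ have order at most $m$, let $\rho\ge2$, and let $1/\rho\le L\le1$. Then $f=f_-+f_+$, where both parts have order at most $m$, the part $f_-$ has rate at most $\rho-1$, and*
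$$
e^{\rho L}|f_+(0)|+\|e^{\rho(L-t)}f_+\|_{[0,L]}\le\rho^C\|f\|_{[0,L]}.
$$
*If $f$ is an $S$-trajectory, so are $f_-$ and $f_+$.*

*Proof.* Choose $\gamma\in\{\rho-1,\dots,\rho-1-m\}$ such that no exponent has real part in $(\gamma-\frac12,\gamma+\frac12)$. Let $f_-$ and $f_+$ collect the modes to the left and right of this gap. The equation $\dot x=Sz$ holds mode by mode, which proves the last claim.

Put $\tau=1/(2m\rho)$ and $h=\prod_\mu(1-e^{\mu\tau}\mathsf T_\tau)f$, where the product is over the exponents of $f_-$. By (6), the same operator maps $f_+$ to $h$. Its coefficients are bounded by $C$, so
$$
\|h\|_{[L-1/(2\rho),L]}\le C\|f\|_{[0,L]}.
$$
Define $N(g)=\|e^{\gamma(L-t)}g\|_{(-\infty,L]}$. The function $s\mapsto h(L-s)$ has rate at most $-\gamma-\frac12$, so Lemma 1 gives $N(h)\le\rho^C\|f\|_{[0,L]}$.

We have $N(\mathsf T_\tau g)\le e^{-\gamma\tau}N(g)$. Each factor $1-e^{\mu\tau}\mathsf T_\tau$ is therefore bounded below, in the norm $N$, by $1-e^{-\tau/2}\ge\tau/4$. Since $N(f_+)$ is finite,
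$$
N(f_+)\le(4/\tau)^mN(h)\le\rho^C\|f\|_{[0,L]}.
$$
The integral bound follows because $\rho-\gamma\le m+1$. The bound at zero follows by applying Lemma 1 to $s\mapsto f_+(L-s)$, with rate $-\gamma$ and $t=w=L$. ∎

### A.3 Gaussian Estimates

Let $X$ be a centered Gaussian vector in a separable Hilbert space, with $\mathbb E\|X\|^2=v$. Diagonalizing its covariance shows that, for every fixed $f$,
$$
\mathbb E e^{-\|f+X\|^2/4}\le(1+v/2)^{-1/2},\qquad \mathbb E e^{\|X\|^2/(4v)}\le\sqrt2. \tag{8}
$$
Let $M_s$ be a Hilbert-valued Wiener integral with deterministic integrand and final second moment at most $v$. The second bound and Doob's inequality give
$$
\mathbb P\Big(\sup_s\|M_s\|>b\sqrt v\Big)\le2e^{-b^2/4}. \tag{9}
$$

## B System Theoretic Bounds

### B.1 Proof of Proposition 1

Let $L=1-1/\rho$. By (4) and monotonicity, $\operatorname{tr}P_L\le\rho J^*(S)$. Let the columns of $F$ be the optimal trajectories on $[0,L]$ from $e_1,\dots,e_n$. Then $\|F\|_{[0,L]}^2\le\rho J^*(S)$, and $F$ has order at most $2n$ by (LQ1).

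Split $F$ by Lemma 2 and apply (7) to $F_-$ with $s=L-1/\rho$. This gives
$$
|F_+(0)|\le\rho^Ce^{-\rho}\sqrt{J^*(S)},\qquad \|F_-\|_\rho\le\rho^C\sqrt{J^*(S)}.
$$
If the constant in the hypothesis is large enough, these bounds are at most $1/2$ and $e^\rho/2$. The state block $X$ of $F_-(0)$ then satisfies $|X-I|\le1/2$, and $\Phi=F_-X^{-1}$ is the required response. ∎

### B.2 Modifying Trajectories

A response can remove a forcing term. Suppose that $y=(x,u)$ satisfies $\dot x=Sy+q$ on $[t,\infty)$. Then
$$
\tilde y(s)=y(s)-\int_t^s\Phi(s-v)q(v)\,dv
$$
is an $S$-trajectory with the same initial state. Since $\omega_\rho(s+v)\le\omega_\rho(s)\omega_\rho(v)$ for $s,v\ge0$, Minkowski's inequality gives
$$
\|\tilde y\|_\rho\le\|y\|_\rho+\|\Phi\|_\rho\int_t^\infty\omega_\rho|q|. \tag{10}
$$

**Lemma 3 (Order reduction).** *Let $\rho\ge2$, and suppose $S$ has a response with $\|\Phi\|_\rho<\infty$. For every $S$-trajectory $y$ from $(t,x)$ with $t\in[0,1]$, there is an $S$-trajectory $\bar y$ from $(t,x)$ of order at most $3n$ with $\|\bar y\|_\rho\le\rho^C\|y\|_\rho$.*

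*Proof.* Write $N(y)=\|e^{\rho(1-s)}y\|_{[t,\infty)}$, so that $\|y\|_\rho\le N(y)$. By (LQ2), the minimizer of $N$ from any state has order at most $n$. If $1-t<1/\rho$, then $N(y)\le e\|y\|_\rho$, and this minimizer suffices.

Otherwise, replace $y$ by the minimizer of $\|\cdot\|_\rho$. By (LQ1), it agrees on $[t,1]$ with a function $f$ of order at most $2n$. Split $f$ on this interval by Lemma 2. Together with (7), this gives $\|f_-\|_\rho\le\rho^C\|y\|_\rho$.

The trajectory $y-f_-$ equals $f_+$ on $[t,1]$, and the two weights agree after time $1$. Hence $N(y-f_-)\le\rho^C\|y\|_\rho$. Let $g$ minimize $N$ from the initial state of $y-f_-$, and take $\bar y=f_-+g$. ∎

## C Lower Bounds

### C.1 Proof of Theorem 1

Consider (5) with $a$ large. For larger $n$ or $p$, add states with zero drift and inputs with no effect. This adds a constant to $J^*$ and changes nothing else below. All $o(1)$ terms are uniform over policies as $a\to\infty$.

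**Step a) Optimal cost.** Put $\zeta=x_2+\sigma x_3$ and $\eta=\zeta+e^{-a}x_1/a$. Apply
$$
u=-e^ax_4-2a^2e^a\eta.
$$
Then $d\eta=-a\eta\,dt+dW_2+\sigma dW_3+a^{-1}e^{-a}dW_1$, so $\mathbb E\eta^2\le3/(2a)$. Successively, and uniformly on $[0,1]$,
$$
\mathbb Ex_1^2\le Ca^3e^{2a},\qquad \mathbb E\zeta^2\le Ca,\qquad \mathbb Ex_4^2\le C,\qquad \mathbb Eu^2\le Ca^3e^{2a}.
$$
Also $\mathbb Ex_3^2\le e^{2a}$ and $x_2=\zeta-\sigma x_3$. Therefore
$$
J^*(S_\sigma)\le Ca^3e^{2a}. \tag{11}
$$

**Step b) The sign is hidden.** Fix a policy. The two drifts differ by $2e^{-a/2}x_3$ in the fourth coordinate, and $x_3$ is autonomous. By Girsanov's theorem, the KL divergence between the laws of the data up to time $1/2$ is
$$
2e^{-a}\int_0^{1/2}\mathbb Ex_3^2\,dt\le\frac1{2a^2}.
$$
At least one of $|x_2+x_3|$ and $|x_2-x_3|$ is at least $|x_3|$. By Pinsker's inequality, there is therefore a sign $\sigma$ under which $|\zeta(1/2)|\ge|x_3(1/2)|$ with probability at least $1/2-o(1)$. Fix this sign. Since $x_3(1/2)$ is Gaussian with variance $(e^a-1)/(2a)$,
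$$
\mathbb P\big(|\zeta(1/2)|\ge e^{a/2}/a\big)\ge1/2-o(1).
$$

**Step c) Removing the error is expensive.** For $t\ge1/2$,
$$
e^{-a(t-1/2)}\zeta(t)=\zeta(1/2)+\int_{1/2}^te^{-a(s-1/2)}\big(e^{-a}x_1\,ds+dW_2+\sigma dW_3\big).
$$
If $\mathsf C\le e^{3a}/a^4$, the drift integral is at most $e^{a/2}/a^2$ in absolute value. By Doob's inequality, the stochastic integral stays in $[-1,1]$ with probability $1-o(1)$. Thus, with probability at least $1/2-o(1)$, either $\mathsf C>e^{3a}/a^4$ or
$$
\zeta\text{ has constant sign and }|\zeta(t)|\ge\frac{e^{at}}{2a}\quad\text{on }[1/2,1]. \tag{12}
$$

**Step d) Keeping the error is expensive.** Let $\psi(t)=(t-\frac12)^2(1-t)^2$. Two integrations by parts on $[1/2,1]$ give
$$
e^{a/2}\int\psi\zeta\,dt=\int(\ddot\psi x_1+\dot\psi u)\,dt+\int\dot\psi\,dW_1-e^a\int\psi\,dW_4.
$$
Under (12), the left side has absolute value at least $ce^{3a/2}/a^4$. With probability $1-o(1)$, the right side has absolute value at most $C\sqrt{\mathsf C}+ae^a$. For large $a$, it follows that
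$$
\mathbb P\big(\mathsf C>e^{3a}/a^9\big)\ge1/3.
$$
Choose $a$ so that the right side of (11) equals $J$. For large $J$ we then have $|S_\sigma|\le J$ and $e^{3a}/(3a^9)\ge J^{3/2}/(\log J)^{14}$. ∎

### C.2 Proof of Theorem 2

Constants in this proof are absolute. Put $k=n-4$, $a=20k$ and $M=e^{20}$. Delete the entry $e^a$ from (5), set $y_0=x_4$, and append the states
$$
dy_j=a(My_{j-1}-y_j)\,dt+dW_{4+j},\qquad 1\le j\le k.
$$
Then $\|A\|_2\le Cn$. Under $u=-2a^2e^a\eta$, the estimates of Step a) hold, and induction gives $\mathbb Ey_j^2\le CM^{2j}$. Hence $J^*\le Ck^3e^{40k}$. Steps b) and c) are unchanged.

In Step d), take
$$
\psi=[(2t-1)(2-2t)]^{k+2},\qquad \phi_j=-M^{-j}(1-a^{-1}d/dt)^j\dot\psi.
$$
On $[1/2,1]$ we have $|\psi^{(j)}|\le(4k+8)^j\le a^j$, so $|\phi_j|\le a(2/M)^j$. Each $\phi_j$ with $j\le k$ vanishes at both endpoints. Integrating by parts along the chain gives
$$
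e^{-a/2}\int\psi\zeta\,dt=\int\phi_ky_k\,dt-\int\psi\,dW_4-\frac1{aM}\sum_{j=1}^k\int\phi_{j-1}\,dW_{4+j}.
$$
The stochastic terms have total variance at most one.

On $[0.9,0.95]$ we have $\psi\ge e^{-3(k+2)}$ and $e^{at}\ge e^{18k}$. Under (12), the left side thus has absolute value at least $ce^{5k}/k$. Outside an event of probability $o(1)$, this forces
$$
\|y_k\|_{[1/2,1]}\ge ck^{-2}e^{5k}(M/2)^k>e^{24k}.
$$
So $\mathsf C>e^{48k}$ with probability at least $1/3$. The cost ratio is at least $ce^{8k}/k^3$, which exceeds $2^n$ for large $n$. ∎

## D Upper Bounds

From now on, $S_\star$ is the true system and $S$ is a candidate model.

### D.1 Algorithm

We measure the misfit of a model by $D_t(S)$, where
$$
V_t=\int_0^tzz'\,ds,\qquad Z_t(S)=\int_0^t(dx-Sz\,ds)z',
$$
$$
D_t(S)=\sup_{j=1,2,\dots}\Big\{\big|Z_t(S)(V_t+e^{-j}I)^{-1/2}\big|-j\Big\}.
$$
Note that $\operatorname{tr}V_t$ is the cost up to time $t$. Put $\theta(t)=1+\min\{t,1/2\}$.

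The policy runs in epochs $i=1,2,\dots$, which start at times $t_i$, with $t_1=0$. At time $t_i$, a triple $(S,\Phi,\bar z)$ is *admissible at level* $\rho\in\{2,3,\dots\}$ if:

1. $|S|\le\exp(\rho^{3/2})$ and $D_{t_i}(S)\le\rho$.
2. $\Phi$ is a response of $S$ of order at most $3n$, and $\|\Phi\|_\rho\le e^\rho$.
3. $\bar z$ is an $S$-trajectory from $(t_i,x(t_i))$ of order at most $3n$, and $\|\bar z\|_\rho\le i^ie^{\rho\theta(t_i)}$.

A model is admissible if it belongs to such a triple. Admissibility persists when the level increases.

The policy finds the least level $\rho_i$ that has an admissible triple, and selects one, $(S_i,\Phi_i,\bar z_i)$. It then applies the input block of
$$
\bar z_i(s)+\int_{t_i}^s\Phi_i(s-v)\,d\widehat W(v),\qquad d\widehat W=dx-S_iz\,dv. \tag{13}
$$
The epoch ends when $D_s(S_i)$ reaches $\rho_i+2^i$, or at time $1$.

The controller (13) is a finite-dimensional linear filter, so the closed loop has a unique strong solution within each epoch. Moreover, (13) equals the whole vector $z(s)$. Indeed, both have the same input and initial state, and both solve $dx=S_iz\,ds+d\widehat W$.

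The triples have finitely many real parameters and are subject to closed conditions, so the selection can be made measurably. We check below that an admissible level always exists and that there are almost surely finitely many epochs.

### D.2 System Identification Analysis

**Lemma 4 (Misfit).** *For every $\xi\ge1$, with probability at least $1-e^{-\xi}$, simultaneously for all $t$ and $j$,*
$$
\big|Z_t(S_\star)(V_t+e^{-j}I)^{-1/2}\big|^2\le C\big(j+\xi+\log(1+\operatorname{tr}V_t)\big). \tag{14}
$$
*Moreover, if $\rho\ge2$, $|S|,|S_\star|\le\exp(\rho^{3/2})$ and $\Delta=S_\star-S$, then*
$$
D_t(S)-D_t(S_\star)\le|\Delta V_t^{1/2}|\le D_t(S)+D_t(S_\star)+C\rho^{3/2}. \tag{15}
$$

*Proof.* We use the method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011). Write $Z_t=Z_t(S_\star)=\int dW\,z'$. For every matrix $\Theta$, the process $\exp(\operatorname{tr}(\Theta Z_t')-\frac12|\Theta V_t^{1/2}|^2)$ is a supermartingale. Averaging over independent $\mathcal N(0,1/\lambda)$ entries of $\Theta$ gives the supermartingale
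$$
\det(I+V_t/\lambda)^{-n/2}\exp\big(\tfrac12|Z_t(V_t+\lambda I)^{-1/2}|^2\big).
$$
For $\lambda=e^{-j}$, the probability that it ever exceeds $e^{j+\xi}$ is at most $e^{-j-\xi}$. A union bound over $j$ proves (14).

For (15), note that $Z_t(S)-Z_t(S_\star)=\Delta V_t$ and
$$
|\Delta V_t^{1/2}|^2-\lambda|\Delta|^2\le|\Delta V_t(V_t+\lambda I)^{-1/2}|^2\le|\Delta V_t^{1/2}|^2.
$$
The right inequality gives the first bound in (15). For the second, take $\lambda=e^{-j}$ with $j=\lceil2\rho^{3/2}+2\rceil$, so that $\lambda|\Delta|^2\le1$. ∎

Almost surely, (14) holds for some $\xi$. For any $S$, the terms defining $D_t(S)$ then tend to $-\infty$ with $j$, uniformly while $V_t$ is bounded. Hence $D_t(S)$ is finite and continuous in $t$. By Proposition 1, the true model is always admissible at some level, with $\bar z=\Phi(\cdot-t_i)x(t_i)$.

### D.3 Recovery from a Wrong Model

**Lemma 5 (One epoch).** *Let $b\ge\rho\ge C$ be integers, and fix a time $t<1$ and a state $x$. Suppose that:*

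- *$S$ and $S_\star$ have responses $\Phi$ and $\Phi_\star$ with $\|\Phi\|_\rho,\|\Phi_\star\|_\rho\le e^\rho$;*
- *they have trajectories $\bar z$ and $\bar z_\star$ from $(t,x)$ with $\|\bar z\|_\rho,\|\bar z_\star\|_\rho\le R$;*
- *$\Phi$ and $\bar z$ have order at most $3n$.*

*Run the controller (13) for $(S,\Phi,\bar z)$ on $S_\star$ over $[t,1]$, and put $r=(S_\star-S)z$. With probability at least $1-e^{-5\rho}$, the following hold for every $t'=t+\ell\in(t,1]$ such that $\|r\|_{[t,t']}\le b$.*

*(i) $\|z\|_{[t,t']}\le R+2be^\rho$.*

*(ii) Some $S_\star$-trajectory $y$ from $(t',x(t'))$ satisfies $\|y\|_\rho\le\rho^Ce^{\rho\ell}(R+b^Ce^\rho)$.*

*(iii) If $\ell\ge1/\rho$, some $S_\star$-trajectory $y$ from $(t',x(t'))$ satisfies $\|y\|_{\rho+1}\le R+b^Ce^{\rho(2-t')}$.*

*Proof.* Write $\Delta=S_\star-S$, so that $d\widehat W=dW+r\,ds$. Convolution kernels are taken to vanish at negative arguments. For $s\ge t$, define
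$$
\hat z(s)=\bar z(s)+\int_t^{t'}\Phi(s-v)\,d\widehat W(v),\qquad
\hat z_\star(s)=\bar z_\star(s)+\int_t^{t'}\Phi_\star(s-v)\,d\widehat W(v).
$$
The function $\hat z$ equals $z$ until $t'$. Afterwards it is an $S$-trajectory of order at most $m=6n$ and rate at most $\rho$.

**Step a) Cost.** As functions of $t'$, the two integrals against $W$ are martingales in the Hilbert space with norm $\|\cdot\|_\rho$. Their second moments are at most $e^{2\rho}$. The integrals against $r$ have norm at most $be^\rho$. By (9), outside an event of probability $4e^{-b^2/4}$,
$$
\|\hat z\|_\rho,\ \|\hat z_\star\|_\rho\le R+2be^\rho \tag{16}
$$
for all eligible $t'$. This proves (i).

**Step b) Noise tests the model.** Put $G=\Delta\Phi$ and $\Gamma(v)=v\|G\|_{[0,v]}^2$. Let $w_0$ be the largest $v\le1/\rho$ with $\Gamma(v)\le1$. We claim that, outside an event of probability $e^{b^2-cb^3}$, every eligible $t'$ satisfies
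$$
\ell\le b^3w_0. \tag{17}
$$
This is immediate if $w_0=1/\rho$ or $t+b^3w_0>1$.

Otherwise $\Gamma(w_0)=1$. Consider the first $b^3$ consecutive blocks of length $w_0$ after time $t$. On a block $I$ that starts at $s$,
$$
r=f+X+\int_s^{\,\cdot}G(\cdot-v)r(v)\,dv,\qquad X=\int_s^{\,\cdot}G(\cdot-v)\,dW(v),
$$
where $f$ is determined by the past. Since $\int_0^{w_0}|G|\le1$, Young's inequality gives $2\|r\|_I\ge\|f+X\|_I$. By Lemma 1, $\mathbb E\|X\|_I^2\ge\Gamma(w_0/2)\ge c$.

By (8), the conditional expectation of $\exp(-\|r\|_I^2)$ is therefore at most $e^{-c}$. Multiplying over the blocks and applying Markov's inequality proves the claim.

**Step c) The prediction error stays small just after $t'$.** Put $w=\min\{\ell,1/\rho\}$. We show that
$$
\|\Delta\hat z\|_{[t,t'+w]}\le b^C. \tag{18}
$$
Let $h=\min\{3/\rho,2b^3w_0\}$. Lemma 1 gives $\Gamma(h)\le b^C$. Set
$$
s_0=t+\rho^{-1}\max\{0,\lfloor\rho\ell\rfloor-1\}.
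$$
Then $w\le t'-s_0\le\min\{\ell,2/\rho\}$. By (17), $t'+w\le s_0+h$.

On $[s_0,\infty)$, write
$$
\Delta\hat z=f+g,\qquad g=\int_{s_0}^{t'}G(\cdot-v)\,d\widehat W(v).
$$
Here $f$ has order at most $m$ and rate at most $\rho$. There are at most $\rho$ possible values of $s_0$. Apply (9) to each of them, and apply Young's inequality to the integral against $r$. Outside an event of probability $2\rho e^{-b^2/4}$,
$$
\|g\|_{[s_0,s_0+h]}\le2b\sqrt{\Gamma(h)}\le b^C.
$$
Since $\Delta\hat z=r$ on $[t,t']$, we obtain $\|f\|_{[s_0,t']}\le b^C$. The interval $[s_0,t'+w]$ is at most twice as long and has length at most $3/\rho$. Lemma 1 extends the bound on $f$ to that interval, which proves (18).

For large $\rho$, the exceptional probabilities sum to at most $e^{-5\rho}$. The remaining steps are deterministic.

**Step d) Undoing the error.** Let $\delta=\hat z-\hat z_\star$ and $q=-\Delta\hat z$, both extended by zero before time $t$. The terms $d\widehat W$ cancel in the state equation, and the state block $\delta_x$ vanishes at $t$. Hence, on the whole line,
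$$
\dot\delta_x=S_\star\delta+q. \tag{19}
$$

Put $k=\lceil m\ell/w\rceil\le m\rho$ and $\tau=\ell/k\le w/m$. Let
$$
H(\lambda)=\prod_\mu(1-e^{\mu\tau}\lambda),
$$
where the product is over the exponents of $q$ on $[t',\infty)$. The coefficients of $H$ are real and bounded by $C$. By (6), $H(\mathsf T_\tau)q$ vanishes after time $t'+w$. By (18), its $L^1$ norm is at most $b^C$.

Let $U$ be the Taylor polynomial of degree $k$ of $1/H$ at zero. Expanding $1/H$ as a product of geometric series shows that the absolute values of the coefficients of $U$ sum to at most
$$
(k+1)^me^{\rho k\tau}\le\rho^Ce^{\rho\ell}.
$$
Apply $U(\mathsf T_\tau)H(\mathsf T_\tau)$ to $\delta$ and $q$, and call the results $\tilde\delta$ and $\tilde q$. They still satisfy (19). Since $UH=1+O(\lambda^{k+1})$, we have $\tilde\delta=\delta$ on $[t,t']$. Delays do not increase $\|\cdot\|_\rho$, so (16) gives
$$
\|\tilde\delta\|_\rho\le\rho^Ce^{\rho\ell}(R+2be^\rho),\qquad \int|\tilde q|\le\rho^Ce^{\rho\ell}b^C.
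$$
On $[t',\infty)$, the function $\hat z_\star+\tilde\delta$ starts from $x(t')$ and obeys the dynamics $S_\star$ with forcing $\tilde q$. Removing the forcing by (10) proves (ii).

**Step e) Correcting the plan.** On $[t',\infty)$, the function $\hat z$ itself starts from $x(t')$ and obeys $S_\star$ with forcing $q$. If $\ell\ge1/\rho$, then $w=1/\rho$. Applying (7) at level $\rho+1$ and using (18),
$$
\int_{t'}^\infty\omega_{\rho+1}|q|\le b^Ce^{\rho(1-t')}.
$$
Now (10) and (16) prove (iii). ∎

### D.4 Proof of Theorem 3

Let $\rho$ be any integer that exceeds a sufficiently large constant, satisfies the hypothesis of Proposition 1 for $S_\star$, and has $\exp(\rho^{3/2})\ge|S_\star|$. We prove that, with probability at least $1-e^{-4\rho}$, the policy reaches time $1$ in finitely many epochs and
$$
\mathsf C\le F(\rho):=\exp(3\rho+\rho^{5/6}). \tag{20}
$$

Fix a response $\Phi_\star$ from Proposition 1. For a constant $C_1$ chosen below, define
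$$
K=\lceil\rho^{4/5}\rceil,\qquad \varrho_i=\rho+(i-1)\lceil C_1\log\rho\rceil,\qquad b_i=2^i+\varrho_i^2.
$$
For large $\rho$, we have $\varrho_i\le2\rho$ for all $i\le K+1$.

**Step a) Good event.** Assume that (14) holds with $\xi=5\rho$. Then
$$
D_t(S_\star)\le C\sqrt\rho\le\rho\qquad\text{whenever }\operatorname{tr}V_t\le e^{4\rho}. \tag{21}
$$
Suppose that an epoch $i\le K$ starts with $S_\star$ admissible at level $\varrho_i$. Then $\rho_i\le\varrho_i$, so the selected triple is also admissible at level $\varrho_i$. Conditionally on the past, Lemma 5 applies with level $\varrho_i$, $b=b_i$ and $R=i^ie^{\varrho_i\theta(t_i)}$.

We assume that its conclusions hold in all such epochs. The total excluded probability is at most $(K+1)e^{-5\rho}\le e^{-4\rho}$.

**Step b) Induction over epochs.** We claim that every epoch $i\le K$ starts with $S_\star$ admissible at level $\varrho_i$ and costs at most $\exp(3\varrho_i+Ci\log\rho)$. For large $\rho$, these cost bounds sum to at most $F(\rho)<e^{4\rho}$. For $i=1$, admissibility holds with $\bar z=0$.

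Suppose that $S_\star$ is admissible at level $\varrho_i$ at time $t_i$, and that the earlier epochs satisfy their cost bounds. Put $\Delta_i=S_\star-S_i$. During epoch $i$, as long as $\operatorname{tr}V_s\le e^{4\rho}$, the stopping rule, (15) and (21) give
$$
\|\Delta_iz\|_{[t_i,s]}\le|\Delta_iV_s^{1/2}|\le2^i+C\varrho_i^{3/2}\le b_i.
$$
Lemma 5(i) then gives the claimed cost bound up to time $s$. By continuity, $\operatorname{tr}V_s$ cannot reach $e^{4\rho}$, so the bounds hold throughout the epoch.

Suppose the epoch ends at $t'=t_i+\ell<1$. We distinguish two cases.

- If $t'\le1/2$ or $\ell<1/\varrho_i$, use Lemma 5(ii). In this case $\ell+\theta(t_i)\le\theta(t')+1/\varrho_i$.
- Otherwise, use Lemma 5(iii). In this case $2-t'\le3/2=\theta(t')$.

Since $\sup_i2^{Ci}/i^i<\infty$, any fixed power of $b_i$ is at most $\rho^Ci^i$. In both cases we therefore obtain an $S_\star$-trajectory $y$ from $(t',x(t'))$ with
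$$
\|y\|_{\varrho_i+1}\le\rho^Ci^ie^{\varrho_i\theta(t')}.
$$
By Lemma 3, we may take $y$ to have order at most $3n$, after increasing $C$.

This constant does not depend on $C_1$. Choosing $C_1\ge C$ verifies condition 3 at level $\varrho_{i+1}$. Conditions 1 and 2 follow from (21) and the choice of $\rho$. This completes the induction.

**Step c) Number of epochs.** Suppose that all of the first $K$ epochs end before time $1$. Choose $\lambda=\exp(-C\rho^{3/2})$ so that $\lambda|\Delta_i|^2\le1$ for all $i\le K$, and put $\Lambda_i=V_{t_i}+\lambda I$. By (15), (21), admissibility and the stopping rule,
$$
|\Delta_i\Lambda_i^{1/2}|\le C\rho^{3/2},\qquad |\Delta_i\Lambda_{i+1}^{1/2}|\ge2^i-\rho.
$$
Since $\Lambda_{i+1}\succeq\Lambda_i$, we have $\Lambda_{i+1}\preceq(\det\Lambda_{i+1}/\det\Lambda_i)\Lambda_i$. For $K/2\le i\le K$ and large $\rho$, it follows that $\det\Lambda_{i+1}/\det\Lambda_i\ge2^i$. Hence
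$$
cK^2\le\log\frac{\det\Lambda_{K+1}}{\det\Lambda_1}\le(n+p)\log(1+e^{4\rho}/\lambda)\le C\rho^{3/2}.
$$
This contradicts $K^2\ge\rho^{8/5}$ for large $\rho$. The policy therefore reaches time $1$ within $K$ epochs, which proves (20). Letting $\rho\to\infty$ also shows that the number of epochs is almost surely finite.

**Step d) Expected cost.** Let $\rho_0$ be the least integer such that every $\rho\ge\rho_0$ meets our requirements. Summing the tail bounds gives
$$
J(S_\star,\pi)\le F(\rho_0)+\sum_{\rho\ge\rho_0}F(\rho+1)e^{-4\rho}\le F(\rho_0)+C.
$$
For every $\alpha>0$,
$$
\rho_0\le\max\big\{(\tfrac12+\alpha)\log(1+J^*(S_\star)),\ \alpha\log(1+|S_\star|)\big\}+C_\alpha,
$$
and $F(\rho_0)\le C_\alpha e^{(3+\alpha)\rho_0}$. Taking $\alpha$ small enough in terms of $\epsilon$ completes the proof. ∎
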